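\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\begin{document}

\title{A Poisson Noise Filter that Mimics the Optimal Weights for Every Image}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a filter for Poisson data which, like the Optimal Weights filter
of Jin, Grama and Liu, averages the counts with weights chosen from an
estimated error bound. We compare it with the oracle that knows the uniform
distances between the noise-free patches and optimizes over all non-negative
weights. For every image, with no regularity assumption, the Mean Square Error
at a given pixel is within a constant of the oracle bound, after the variance
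is multiplied by a factor $\ell$ and a low-count term is added. When the patch
and the search window have the same size, $\ell$ is a single logarithm, and its
order cannot be improved. For H\"older images this removes the factor
$\ln^2n$, the lower bound on the intensity and the splitting of the data from
the convergence theorem of those authors. For self-similar images it can give
polynomially faster rates. The proof rests on additive combinatorics.

\medskip\noindent\textbf{Keywords} Poisson noise $\cdot$ Mean Square Error
$\cdot$ oracle inequality $\cdot$ optimal weights $\cdot$ sumsets
\end{abstract}

\section{Introduction}

An image taken in low light is an array of photon counts. To estimate the
intensity at one pixel, it is natural to average the counts of pixels that
resemble it. These may be its neighbours, but they may also lie along a ridge or
be scattered over a texture. The difficulty is to find them from the noisy data.

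The Non-Local Means filter of Buades, Coll and Morel (2005 \cite{BCM}) does so
by comparing patches. Its risk on several classes of images was studied by
Arias-Castro, Salmon and Willett (2012 \cite{ASW}). Jin, Grama and Liu (2012
\cite{JGL}) choose the weights by minimizing a bound of the Mean Square Error.
Their main theorem concerns an image with $n$ pixels which is locally
$\beta$-H\"older and at least $1/\ln n$. With the pixels split in two parts, and
windows and patches of radius of order $n^{-1/(2\beta+2)}$, it gives the rate
\begin{equation}\label{old}
n^{-\frac{2\beta}{2\beta+2}}\ln^2n .
\end{equation}
The same authors (2013 \cite{JGL13}) obtain the rate without logarithm for a
split Non-Local Means filter, again tuned to $\beta$. For larger search windows
and Gaussian noise, their bound is $n^{-\beta/(2\beta+2)}\ln n$ (2011
\cite{JGL11}). None of these bounds improves when the image has more structure,
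although the risk of the oracle does.

Two general methods are known for imitating an oracle at a point. The selection
rules of Lepski (1990 \cite{L}) and of Goldenshluger and Lepski (2008
\cite{GL08}, 2009 \cite{GL09}) lose only a logarithm, provided that the
candidate weights form a small family, such as kernels indexed by bandwidths and
directions. Juditsky and Nemirovski (2009 \cite{JN}) allow arbitrary
translation-invariant filters. However, when the oracle uses $J$ of the $M$
pixels of the window, their bound loses a power of $M/J$. Harchaoui, Juditsky,
Nemirovski and Ostrovsky (2015 \cite{HJNO}) show that a polynomial loss is
unavoidable for general filters.

We prove here that for the oracle built on patch similarity both advantages can
be had together: all non-negative weights are allowed, and one logarithm is
lost. A direct union bound is useless for this purpose, since describing $J$
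pixels costs about $J\ln M$, which cancels the gain from averaging them. But a
sum of a few shifts that nearly preserve the image also nearly preserves it. We
show that among such sums there is always a set of at least $cDJ$ shifts with a
description of length $O(D\ln M)$, for some $D\ge1$.

The tools for this step are Bogolyubov's Fourier argument, Ruzsa's modelling in
a cyclic group and Freiman's dimension lemma; see Tao and Vu (2006 \cite{TV}).
Counting sets through their Freiman dimension is an idea of Green (2005
\cite{G}). The closest combinatorial result known to us is that of Alon and Pham
(2025 \cite{AP}), who find members of a small family of sets inside every large
sumset of a finite abelian group. We use more summands and the absence of
torsion, and obtain exactly one logarithm. Our estimate of the bias follows
\cite{GL08,GL09}.

Section \ref{S2} defines the filter and states the upper and lower bounds.
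Section \ref{S3} deals with its computation, and Section \ref{S4} contains the
proofs.

\section{Construction of the filter and its convergence}\label{S2}

\subsection{The model and the oracle}

Let $\mathbf I=\{1/N,\dots,1\}^2$ and $n=N^2$. We observe independent Poisson
variables $Y(x)$, $x\in\mathbf I$, with unknown means $f(x)\ge0$. Write
$\U_{x_0,h}=\{x\in\mathbf I:\|x-x_0\|_\infty\le h\}$. Fix two multiples
$h,\eta\ge2/N$ of $1/N$ and a pixel $x_0$ such that the square $\U_{x_0,h+\eta}$
is not cut by the border. The search window $\U_{x_0,h}$ has $M=(2Nh+1)^2$
pixels and the patch $\U_{x_0,\eta}$ has $m=(2N\eta+1)^2$ pixels.

We write $|A|$ for the cardinality of $A$, $A+A'$ for the set of sums $a+a'$,
and $kA$ for $A+\dots+A$ with $k$ summands. The letters $c,C$ denote positive
absolute constants, not always the same.

By \emph{weights} we mean a function $w\ge0$ on $\U_{x_0,h}$ with
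$\sum_xw(x)=1$. Define
\[
\rho(x)=\max_{y\in\U_{x_0,\eta}}|f(y+x-x_0)-f(y)|,\qquad
g_\rho(w)=\Big(\sum_xw(x)\rho(x)\Big)^2+\sum_xw(x)^2f(x).
\]
Since $\rho(x)\ge|f(x)-f(x_0)|$, the number $g_\rho(w)$ bounds the Mean Square
Error of $\sum_xw(x)Y(x)$. This is the criterion of \cite{JGL}, with the
similarity measured between patches. We call its minimizer the \emph{patch
oracle}.

\subsection{Construction of the filter}

Put
\[
p=\lfloor N\min(h,\eta)/2\rfloor,\qquad \Q=\{-p,\dots,p\}^2,\qquad
\mu=|\Q|,\qquad \ell=\frac M\mu\ln\mu .
\]
Then $\mu\ge9$ and $\min(m,M)/9\le\mu\le\min(m,M)$. In particular,
$\ell\le9\ln M$ if $\eta\ge h$. In the construction and in the proofs we
identify the pixel $x_0+z/N$ with $z\in\Z^2$.

We first attach a complexity to the subsets of $\Q$. A map $\psi$ from
$P\subset\Z_q=\Z/q\Z$ to an abelian group is a \emph{Freiman homomorphism} if
\[
s_1+s_2=s_3+s_4\ \Longrightarrow\
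\psi(s_1)+\psi(s_2)=\psi(s_3)+\psi(s_4)\qquad(s_i\in P).
\]
The real-valued ones form a vector space $\mathcal V(P)$. A \emph{template of
order $D$} is a non-empty set
\[
P=\Big\{s\in\Z_q:\ \mathrm{Re}\sum_{j=1}^Dc_je^{2\pi\mathrm ir_js/q}\ge\frac14\Big\}
\quad\text{with }\dim\mathcal V(P)\le D,
\]
where $1\le q\le12\mu$, $r_j\in\Z_q$, and the real and imaginary parts of $c_j$
are multiples of $1/(16q)$ in $[-1,1]$. For a non-empty $S\subsetneq\Q$, let
$D(S)$ be the least integer $D$ for which
\begin{equation}\label{descr}
S=\psi(P)+T,
\end{equation}
with $P$ a template of order $D$, $\psi:P\to\Q\subset\Z^2$ a Freiman
homomorphism, $T\subset\Q$ and $|T|\le D$. Taking $q=1$, $\psi=0$ and $T=S$
shows that $D(S)\le|S|$. We set $D(\Q)=1$.

For non-empty $S,S'\subset\Q$ and $y\in\Q$, let
\[
Y_S(y)=\frac1{|S|}\sum_{z\in S}Y(y+z),\qquad Y_S=Y_S(0),\qquad
Y_{S,S'}=\frac1{|S|}\sum_{y\in S}Y_{S'}(y).
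\]
Note that $Y_{S,S'}=Y_{S',S}$. The stochastic error of $Y_S$, its bias and its
total error are estimated by
\begin{gather*}
\widehat V(S)=\sigma_S\big(\sqrt{Y_S}+\sigma_S\big),\quad\text{where }
\sigma_S^2=\frac{21D(S)\ln\mu}{|S|},\\
\widehat B(S)=\max_{S'}\big(|Y_{S,S'}-Y_{S'}|-5\widehat V(S')\big)^+,\qquad
\widehat g(S)=\widehat B(S)+5\widehat V(S).
\end{gather*}
Let $\widehat S=\Q$ if $\widehat g(\Q)\le20\min_S\widehat g(S)$, and otherwise
let $\widehat S$ minimize $\widehat g$. The filter is
\begin{equation}\label{filter}
\widehat f(x_0)=Y_{\widehat S}.
\end{equation}
Its weights are uniform on $\widehat S$, and its only parameter is
$\min(h,\eta)$.

\subsection{Convergence of the filter}

\begin{theorem}\label{T1}
For every image $f\ge0$,
\begin{equation}\label{main}
\E\big(\widehat f(x_0)-f(x_0)\big)^2\le C\min_wG(w),
\end{equation}
where the minimum is over all weights and
\[
G(w)=\Big(\sum_xw(x)\rho(x)\Big)^2+\ell\sum_xw(x)^2f(x)
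+\Big(\ell\sum_xw(x)^2\Big)^2 .
\]
Moreover, if $\omega$ is the maximum of $|f(x)-f(x_0)|$ on
$\U_{x_0,\min(h,\eta)}$, then
\begin{equation}\label{flat}
\E\big(\widehat f(x_0)-f(x_0)\big)^2\le
C\Big(\omega^2+\frac{f(x_0)}\mu+\frac1{\mu^2}\Big).
\end{equation}
\end{theorem}

Section \ref{P1} contains the proof. The last term of $G$ matters only at very
low counts. For uniform weights on a set of pixels, it is at most the second
term as soon as the set receives $\ell$ photons on average.

\begin{corollary}\label{C1}
Suppose that $f(x_0)\le\Gamma$ and $|f(x)-f(y)|\le L\|x-y\|_\infty^\beta$ on
$\U_{x_0,h+\eta}$. Then the Mean Square Error of $\widehat f(x_0)$ is
\begin{itemize}
\item[(a)] $O\big(n^{-\frac{2\beta}{2\beta+2}}\big)$ if $\min(h,\eta)$ is of
order $n^{-\frac1{2\beta+2}}$;
\item[(b)] $O\big((\ln n/n)^{\frac{2\beta}{2\beta+2}}\big)$ whenever
$\min(h,\eta)\ge(\ln n/n)^{\frac1{2\beta+2}}$.
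\end{itemize}
\end{corollary}

Part (a) covers the setting of \eqref{old}. Part (b) allows windows of fixed
radius, so that $\beta$ need not be known, and gives the usual pointwise
adaptive rate \cite{L,BL}. These two rates are classical. The point of
\eqref{main} is that the same filter also profits from any other repetition of
the patch, as in the next example.

\begin{corollary}\label{C2}
Let $h=\eta$ and $f\le\Gamma$. Suppose that, for some unknown
$\xi_1,\dots,\xi_d\in\mathbb R^2$ and $\beta_1,\dots,\beta_d>0$,
\[
|f(x)-f(y)|\le L\sum_{i=1}^d
\mathrm{dist}\big(\langle\xi_i,x-y\rangle,\Z\big)^{\beta_i},
\qquad x,y\in\U_{x_0,2h}.
\]
Then, with $\nu=\sum_i1/\beta_i$, the Mean Square Error of $\widehat f(x_0)$ is
$O\big((\ln M/M)^{2/(2+\nu)}\big)$. The constant depends only on $L$, $\Gamma$
and $d$.
\end{corollary}

Both corollaries are derived in Section \ref{PC}. For fixed $h$, the case $d=1$
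contains ridges and stripes of any direction and frequency with a
$\beta$-H\"older profile. The rate is then $(\ln n/n)^{2\beta/(2\beta+1)}$,
which is polynomially smaller than \eqref{old}. Larger $d$ covers anisotropic
images with unknown axes, stripes under a varying illumination and
quasi-periodic textures. The frequencies may grow with $n$ and are subject to no
Diophantine condition.

We now show that the factor $\ell$ has the right order.

\begin{theorem}\label{T2}
Let $2/N\le\eta\le h$. There are images $f_0,f_1$ with values in $[1,2]$, with
similarity functions $\rho_0,\rho_1$, and weights $w_0,w_1$ satisfying
$\sum w_i\rho_i=0$ and $\ell\sum w_i^2\le C$, such that every estimator
$\widetilde f$ based on the whole image satisfies
\[
\max_{i=0,1}\frac{\E_{f_i}\big(\widetilde f-f_i(x_0)\big)^2}
{\sum_xw_i(x)^2f_i(x)}\ge c\,\ell .
\]
\end{theorem}

This is proved in Section \ref{P2}. Hence, for $\eta\le h$, no estimator
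satisfies \eqref{main} with a factor of smaller order than $(M/m)\ln m$ in place
of $\ell$, whatever coefficient is put in front of the bias term. The theorem
also explains why patches enter the oracle. The oracle of \cite{JGL} uses the
smaller function $|f(x)-f(x_0)|$ in place of $\rho$. Taking $\eta=2/N$, we see
that every estimator loses a factor $cM$ against it on some image.

\section{Computation}\label{S3}

The filter \eqref{filter} searches over exponentially many sets. The following
version limits their complexity.

\medskip\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{Algorithm:} truncated filter with parameter
$\varepsilon\in(0,1)$

\noindent\rule{\textwidth}{.2pt}

list the family $\mathcal S$ of all $S\subset\Q$ with
$D(S)\le D_\varepsilon=(48e^{10/\varepsilon})^3$

compute $\widehat g(S)$ for $S\in\mathcal S$, taking the maximum in
$\widehat B$ over $S'\in\mathcal S$

if $\widehat g(\Q)\le20\min_{\mathcal S}\widehat g$, return $Y_{\Q}$

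else return $Y_S$ for a minimizer $S\in\mathcal S$ of $\widehat g$

\noindent\rule{\textwidth}{.2pt}

\begin{theorem}\label{T3}
The truncated filter needs at most $\mu^{C_\varepsilon}$ operations on real
numbers, where $C_\varepsilon$ depends only on $\varepsilon$. It satisfies
\eqref{flat}, and it satisfies \eqref{main} with $C_\varepsilon\mu^\varepsilon$
in place of $C$.
\end{theorem}

The proof is in Section \ref{P3}. All the constants are very large. Our results
describe the attainable accuracy, and we report no simulations and claim no
practical advantage over the algorithm of \cite{JGL}. We do not know whether
\eqref{main} itself can be reached in polynomial time.

\section{Proofs of the main results}\label{S4}

\subsection{Proof of Theorem \ref{T1}}\label{P1}

The first three lemmas are combinatorial. We call a finite set $A\subset\Z^2$
\emph{symmetric} if $0\in A=-A$.

\begin{lemma}\label{Lcount}
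For every integer $D\ge1$, at most $\mu^{15D}$ sets $S$ have $D(S)\le D$.
\end{lemma}

\begin{proof}
A template of smaller order is also of order $D$, since zero coefficients are
allowed. There are $12\mu$ choices of $q$, and $q(32q+1)^2\le\mu^{10}$ choices
of each pair $(r_j,c_j)$, because $\mu\ge9$. Given $P$, there are
$\dim\mathcal V(P)\le D$ points of $P$ whose values determine an element of
$\mathcal V(P)$. Both coordinates of $\psi$ lie in $\mathcal V(P)$, so there are
at most $\mu^D$ maps $\psi$. There are at most $\mu^D$ non-empty sets $T$.
Including $\Q$, the total is at most $1+12\mu^{1+12D}\le\mu^{15D}$.
\end{proof}

We shall use Freiman's lemma \cite[Lemma 5.13]{TV}: if a finite set
$Z\subset\mathbb R^d$ lies in no affine hyperplane, then
$|Z+Z|\ge(d+1)|Z|-d(d+1)/2$. Since $|Z|\ge d+1$, this implies
\begin{equation}\label{freiman}
|Z+Z|\ge(d+1)|Z|/2 .
\end{equation}

\begin{lemma}\label{Ltemp}
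Let $A$ be symmetric with $12A\subset\Q$, and let $K=|12A|/|A|$. There are a
template $P$ of order $\lfloor(48K)^3\rfloor$ and a Freiman homomorphism
$\psi:P\to3A$ such that $|\psi(P)|\ge|A|/6$.
\end{lemma}

\begin{proof}
\emph{Step 1: passage to a cyclic group.} Let $q=12|12A|=12K|A|\le12\mu$. If
$\theta$ is uniform on $[0,1]^2$ and $z\in\Z^2\setminus\{0\}$, then
$\mathrm{dist}(\langle\theta,z\rangle,\Z)<6/q$ with probability $12/q$. The set
$12A$ has fewer than $q/12$ non-zero elements, so we can fix $\theta$ for which
this happens for none of them. Put
$\phi(a)=\lfloor q\langle\theta,a\rangle\rfloor\bmod q$. For $a_i,a_i'\in A$ and
$j\le6$,
\begin{equation}\label{lift}
\sum_{i=1}^j\phi(a_i)=\sum_{i=1}^j\phi(a_i')\ \Longrightarrow\
\sum_{i=1}^ja_i=\sum_{i=1}^ja_i' .
\end{equation}
Indeed, $z=\sum_i(a_i-a_i')$ belongs to $12A$ and
$q\langle\theta,z\rangle\in q\Z+(-6,6)$, so that $z=0$.

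By \eqref{lift} with $j=1$, the map $\phi$ is injective on $A$. With $j=3$, the
formula
\[
\psi\big(\phi(a_1)+\phi(a_2)-\phi(a_3)\big)=a_1+a_2-a_3
\]
defines a map from $\phi(A)+\phi(A)-\phi(A)$ to $3A$. With $j=6$, this map is a
Freiman homomorphism. Every preimage of a point $z$ is the residue of an integer
in $q\langle\theta,z\rangle+(-2,1)$. Hence $\psi$ is at most three-to-one.

\emph{Step 2: the level set.} Let $X_1,X_2,X_3$ be independent and uniform on
$\phi(A)$, and let $\gamma_r=\E e^{-2\pi\mathrm irX_1/q}$. Then
\[
F(s):=q\,\Pb(X_1+X_2-X_3=s)=\sum_{r\in\Z_q}\gamma_r|\gamma_r|^2e^{2\pi\mathrm irs/q},
\qquad \sum_{r}|\gamma_r|^2=\frac q{|A|}=12K .
\]
Since $0\le F\le12K$ and $\sum_sF(s)=q$, we have $F\ge1/2$ at no fewer than
$q/(24K)=|A|/2$ points.

Delete the terms with $|\gamma_r|<1/(96K)$. This changes $F$ by at most $1/8$
and leaves at most $12K(96K)^2=(48K)^3$ terms. Round the real and imaginary
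parts of the remaining coefficients to the nearest multiples of $1/(16q)$. This
changes the sum by at most $1/16$. Let $P$ be the set where the real part of the
resulting sum is at least $1/4$. Then $\{F\ge1/2\}\subset P\subset\{F>0\}$. So
$\psi$ is defined on $P$, and $|\psi(P)|\ge|P|/3\ge|A|/6$.

\emph{Step 3: the dimension.} Let $1,\psi_1,\dots,\psi_d$ be a basis of
$\mathcal V(P)$, let $\Psi=(\psi_1,\dots,\psi_d)$ and $Z=\Psi(P)$. By linear
independence, $Z$ lies in no affine hyperplane. The coordinates of $\psi$ are
affine functions of $\Psi$, so $|Z|\ge|\psi(P)|\ge|A|/6$. The sum
$\Psi(s_1)+\Psi(s_2)$ depends only on $s_1+s_2$, so $|Z+Z|\le q$. Now
\eqref{freiman} gives $\dim\mathcal V(P)=d+1\le144K\le(48K)^3$.
\end{proof}

The next lemma removes the dependence on $K$. A large $K$ makes the description
longer, but it also means that higher sumsets contain many more points to
average.

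\begin{lemma}\label{Lkey}
Let $k=2160$ and let $A$ be symmetric with $kA\subset\Q$. There is a non-empty
$S\subset kA$ such that
\[
\frac{D(S)}{|S|}\le\frac{2\cdot48^3}{|A|}.
\]
\end{lemma}

\begin{proof}
Let $A_j=12^jA$ and $K_j=|A_{j+1}|/|A_j|$. Choose $j\in\{0,1,2\}$ with the
smallest $K_j$. Then
\[
D:=\lfloor(48K_j)^3\rfloor\le48^3K_0K_1K_2=48^3|A_3|/|A| .
\]
Lemma \ref{Ltemp}, applied to $A_j$, gives a template $P$ of order $D$ and a set
$S_0=\psi(P)\subset432A$ with $|S_0|\ge|A|/6$.

We build $T\subset A_3=1728A$ one point at a time, starting from the empty set.
If $|S_0+T|<|A_3|/2$, then
\[
\frac1{|A_3|}\sum_{z\in A_3}|(S_0+z)\cap(S_0+T)|
\le\frac{|S_0|\,|S_0+T|}{|A_3|}<\frac{|S_0|}2 .
\]
So adding a suitable $z\in A_3$ to $T$ enlarges $S_0+T$ by at least $|S_0|/2$
points. We stop as soon as $|T|=D$ or $|S_0+T|\ge|A_3|/2$. The set $S=S_0+T$ is
contained in $2160A$ and has the form \eqref{descr}. Thus $D(S)\le D$, and
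\[
|S|\ge\frac12\min\big(D|S_0|,|A_3|\big)\ge\frac{D|A|}{2\cdot48^3}.\qedhere
\]
\end{proof}

From now on $\lambda=f(x_0)$. We pass from arbitrary weights to a symmetric set
of shifts.

\begin{lemma}\label{Lshift}
Let $w$ be weights and let $k\ge1$ be an integer. There are numbers $a,v\ge0$
with $a^2+\lambda v+v^2\le8G(w)$, and a symmetric set $A$ with $kA\subset\Q$,
such that
\[
\frac{\ln\mu}{|A|}\le64k^2v\qquad\text{and}\qquad
|f(y+z)-f(y)|\le2ka\quad(y\in\Q,\ z\in kA).
\]
\end{lemma}

\begin{proof}
Let $a=2\sum w\rho$, let $A'$ be the set of points of the search window where
$\rho\le a$, and let $v=\ell\sum_{A'}w^2$. Markov's inequality gives
$\sum_{A'}w\ge1/2$, so $\ell/|A'|\le4v$ by the Cauchy--Schwarz inequality. On
$A'$ we have $\lambda\le f+a$. Hence $\lambda v\le\ell\sum w^2f+av$, which gives
$a^2+\lambda v+v^2\le8G(w)$.

Cover the search window by squares with $\lfloor p/k\rfloor+1$ pixels on a side.
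Since $p\ge\sqrt\mu/3$, at most $16k^2M/\mu$ squares are needed. One of them
contains a set $A''\subset A'$ with $|A''|\ge\mu|A'|/(16k^2M)$. The set
$A=A''-A''$ is symmetric and $kA\subset\Q$. Also
$\ln\mu/|A|\le16k^2\ell/|A'|\le64k^2v$.

Let $z=z_1-z_2$ with $z_1,z_2\in A''$. If $y$ and $y+z$ lie in $2\Q$, which is
contained in the patch, then
\[
|f(y+z)-f(y)|\le|f(y+z)-f(y+z+z_2)|+|f(y+z_1)-f(y)|\le2a .
\]
For $y\in\Q$, add $k$ elements of $A$ to $y$ one after the other. All the
intermediate points lie in $2\Q$, and the last assertion follows.
\end{proof}

We come to the selection rule. Define $f_S(y)$, $f_S$ and $f_{S,S'}$ by putting
$f$ in place of $Y$, and consider the event
\[
\Omega=\Big\{\big|\sqrt{Y_S(y)}-\sqrt{f_S(y)}\big|\le\sigma_S
\ \text{ for all non-empty }S\subset\Q\text{ and all }y\in\Q\Big\}.
\]
A Poisson variable $X$ of mean $\tau$ satisfies
$\Pb(|\sqrt X-\sqrt\tau|>t)\le2e^{-t^2}$. This follows from Chernoff's bound and
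the inequality $u\ln(u/\tau)-u+\tau\ge(\sqrt u-\sqrt\tau)^2$. Applying it to
$X=|S|Y_S(y)$ and using Lemma \ref{Lcount}, we obtain
\begin{equation}\label{prob}
\Pb(\Omega^c)\le\sum_{D\ge1}\mu^{15D}\cdot\mu\cdot2\mu^{-21D}\le3\mu^{-5}.
\end{equation}

\begin{lemma}\label{Lsel}
We have
\begin{equation}\label{bad}
\E\big(\widehat f(x_0)-\lambda\big)^2\mathbf 1_{\Omega^c}\le C(\lambda+1)\mu^{-2}.
\end{equation}
If a non-empty $S\subset\Q$ satisfies $|f(y+z)-f(y)|\le b$ for all $y\in\Q$ and
$z\in S$, then $\widehat B(S)\le2b$ on $\Omega$, and
\begin{equation}\label{sel}
\E\big(\widehat f(x_0)-\lambda\big)^2\le C\big(b^2+\lambda\sigma_S^2+\sigma_S^4\big).
\end{equation}
\end{lemma}

\begin{proof}
For any $S$, comparison with $Y_{S,\widehat S}=Y_{\widehat S,S}$ gives
\begin{equation}\label{comp}
|Y_{\widehat S}-Y_S|\le\widehat B(S)+5\widehat V(\widehat S)
+\widehat B(\widehat S)+5\widehat V(S)\le21\,\widehat g(S).
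\end{equation}
Take first $S=\{0\}$, for which $\widehat B(S)=0$ and $\sigma_S^2=21\ln\mu$.
Then
\[
|\widehat f(x_0)-\lambda|\le|Y(x_0)-\lambda|+C\sqrt{Y(x_0)\ln\mu}+C\ln\mu .
\]
As $\E(Y(x_0)-\lambda)^4=3\lambda^2+\lambda$, the fourth moment of the left side
is at most $C(\lambda+1)^2\ln^4\mu$. The Cauchy--Schwarz inequality and
\eqref{prob} give \eqref{bad}.

Now let $S$ and $b$ be as stated, and work on $\Omega$. We use that
$|\sqrt u-\sqrt{u'}|\le\sigma$ implies $|u-u'|\le2\sigma\sqrt u+\sigma^2$. Fix
$S'$ and write $\sigma=\sigma_{S'}$. We have
\[
|f_{S,S'}-f_{S'}|\le b,\qquad |Y_{S'}-f_{S'}|\le2\sigma\sqrt{Y_{S'}}+\sigma^2 .
\]
The number $\sqrt{Y_{S,S'}}$ is the norm of $y\mapsto\sqrt{Y_{S'}(y)}$ in $L^2$
of the uniform law on $S$, and likewise for $f$. The triangle inequality gives
$|\sqrt{Y_{S,S'}}-\sqrt{f_{S,S'}}|\le\sigma$. Since
$\sqrt{f_{S,S'}}\le\sqrt{Y_{S'}}+\sigma+\sqrt b$, it follows that
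\[
|Y_{S,S'}-f_{S,S'}|\le2\sigma\big(\sqrt{Y_{S'}}+\sigma+\sqrt b\big)+\sigma^2
\le2\sigma\sqrt{Y_{S'}}+4\sigma^2+b .
\]
Adding the three bounds, we get $|Y_{S,S'}-Y_{S'}|\le2b+5\widehat V(S')$. Hence
$\widehat B(S)\le2b$.

Furthermore, $|Y_S-\lambda|\le2\widehat V(S)+b$ and
$\widehat V(S)\le\sigma_S(\sqrt\lambda+\sqrt b+2\sigma_S)$. By \eqref{comp},
\[
|\widehat f(x_0)-\lambda|\le C\big(b+\sigma_S\sqrt\lambda+\sigma_S^2\big)
\quad\text{on }\Omega .
\]
Together with \eqref{bad} and $\sigma_S^2\ge1/\mu$, this proves \eqref{sel}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}.} Fix weights $w$. Take $a,v,A$ from
Lemma \ref{Lshift} with $k=2160$, and then $S\subset kA$ from Lemma \ref{Lkey}.
We have $\sigma_S^2\le C\ln\mu/|A|\le Cv$, and Lemma \ref{Lsel} applies with
$b=2ka$. So the Mean Square Error is at most $C(a^2+\lambda v+v^2)\le CG(w)$,
which is \eqref{main}.

To prove \eqref{flat}, note that $S=\Q$ satisfies the condition of Lemma
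\ref{Lsel} with $b=2\omega$, and that $\sigma_{\Q}\le\sigma_S$ for every $S$.
Put $W=\sigma_{\Q}(\sqrt\lambda+\sigma_{\Q})$. If $\omega>W$, then \eqref{sel}
gives the bound $C\omega^2$.

Suppose that $\omega\le W$. For every $S$ we have
$|\sqrt{f_S}-\sqrt\lambda|\le2\sigma_{\Q}$: the left side is at most
$\omega/\sqrt\lambda$, which suffices if $\sqrt\lambda\ge\sigma_{\Q}$, and at
most $\sqrt\omega$, which suffices otherwise. On $\Omega$ we therefore have
$|\sqrt{Y_S}-\sqrt\lambda|\le3\sigma_S$. This gives $W\le4\widehat V(S)$ for
every $S$, and $\widehat V(\Q)\le4W$. Consequently
\[
\widehat g(\Q)\le4\omega+20W\le24W\le96\,\widehat V(S)\le20\,\widehat g(S)
\quad\text{for every }S,
\]
so that $\widehat S=\Q$ on $\Omega$. Since
$\E(Y_{\Q}-\lambda)^2\le\omega^2+(\lambda+\omega)/\mu$, the bound \eqref{flat}
follows from \eqref{bad}.\qed

\subsection{Proofs of Corollaries \ref{C1} and \ref{C2}}\label{PC}

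In Corollary \ref{C1}(a), $\omega\le L\min(h,\eta)^\beta$ and $\mu$ is of order
$n^{2\beta/(2\beta+2)}$, so \eqref{flat} gives the result. In part (b) we may
replace both $h$ and $\eta$ by their minimum, since this does not change the
filter. Then $\ell\le9\ln n$ and $\rho(x)\le L\|x-x_0\|_\infty^\beta$. Let $w$
be uniform on $\U_{x_0,t}$ with $t=(\ln n/n)^{1/(2\beta+2)}$. We have
$\ell\sum w^2\le9\ln n/(nt^2)=9t^{2\beta}$, whence $G(w)=O(t^{2\beta})$.

For Corollary \ref{C2}, let $a=(\ln M/M)^{1/(2+\nu)}\le1$. Divide $[0,1)^d$ into
at most $2^da^{-\nu}$ boxes whose $i$-th side is at most $a^{1/\beta_i}$. To
each of the at least $M/4$ points $z\in\{0,\dots,Nh\}^2$ attach the vector of
fractional parts of $\langle\xi_i,z/N\rangle$. Some box receives at least
$2^{-d-2}Ma^\nu$ of these points. Subtracting one of them from all, we obtain as
many points of the search window at which $\rho\le Lda$. Uniform weights on
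these points satisfy $\ell\sum w^2\le9\cdot2^{d+2}a^2$, whence
$G(w)=O(a^2)$.\qed

\subsection{Proof of Theorem \ref{T2}}\label{P2}

Write $t=N\eta$, $H=Nh$ and $d=\lceil\sqrt t\,\rceil$, so that
$2\le d\le t\le H$ and $t\le d^2\le4t$. Let $\Lambda$ be the lattice of points
of $\Z^2$ with both coordinates divisible by $d$. Put
\[
R_0=\{z:z^{(1)}<-t\},\qquad R_1=R_0\cup[-2t,2t]^2,\qquad
f_i=1+a\mathbf 1_{\Lambda\cap R_i},
\]
where $a=d\sqrt{\ln t}/(5t)\le1$. Let $w_i$ be uniform on the set $Z_i$ of zeros
of $\rho_i$ in the search window.

For $f_0$, every patch centred at a point with $z^{(1)}\ge0$ is constant, so
$|Z_0|\ge M/2$. For $f_1$, we have $\rho_1(z)=0$ whenever $z\in\Lambda$ and the
patch centred at $z$ lies in $R_1$. If $H\le4t$, the points of $\Lambda$ with
$\|z\|_\infty\le t$ provide at least $t^2/d^2$ such $z$. If $H>4t$, those with
$z^{(1)}<-2t$ provide at least $H^2/(4d^2)$. In both cases
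$|Z_1|\ge H^2/(16d^2)\ge M/(144d^2)$. Therefore
\[
\sum w_0^2f_0\le\frac4M,\qquad\sum w_1^2f_1\le\frac{288d^2}M .
\]
Since $t^2\le\mu\le(t+1)^2$, the factor $\ell$ is of order $Mt^{-2}\ln t$, and
$\ell\sum w_i^2\le C\ln t/t\le C$.

We finish with the constrained risk argument of Brown and Low (1996 \cite{BL}).
The two images differ at no more than $(4t/d+1)^2\le25t^2/d^2$ pixels. Hence
their likelihood ratio $\mathcal L$ satisfies
\[
\E_{f_0}\mathcal L^2=\exp\sum_x\frac{(f_1(x)-f_0(x))^2}{f_0(x)}\le t\le d^2 .
\]
Let $r_i$ be the risk of $\widetilde f$ under $f_i$, and let $\kappa$ be the
maximum in the theorem. As $f_0(x_0)=1$ and $f_1(x_0)=1+a$,
\[
a\le\E_{f_1}|\widetilde f-1-a|+\E_{f_0}\big(\mathcal L\,|\widetilde f-1|\big)
\le\sqrt{r_1}+d\sqrt{r_0}\le19d\sqrt{\kappa/M}.
\]
Thus $\kappa\ge cMt^{-2}\ln t\ge c\ell$.\qed

\subsection{Proof of Theorem \ref{T3}}\label{P3}

The proof of Lemma \ref{Lcount} lists all descriptions \eqref{descr} of order at
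most $D_\varepsilon$. Each is processed in polynomial time, because
$\mathcal V(P)$ is defined by at most $q^4$ linear equations. This yields
$\mathcal S$ and the values $D(S)$. Computing $\widehat g$ requires one pass
over the pairs of sets in $\mathcal S$, which proves the first assertion.

The family $\mathcal S$ contains $\{0\}$ and $\Q$. So the proofs of Lemma
\ref{Lsel}, for $S\in\mathcal S$, and of \eqref{flat} apply unchanged.

Finally, let $J=\lceil\varepsilon\ln\mu/10\rceil$ and
$k=12^J\le12\mu^{\varepsilon/4}$. Given $w$, take $a,v,A$ from Lemma
\ref{Lshift}. The ratios $|12^{j+1}A|/|12^jA|$, $0\le j<J$, have product at most
$\mu$, so one of them is at most $e^{10/\varepsilon}$. Lemma \ref{Ltemp},
applied to the corresponding set $12^jA$, gives $S\in\mathcal S$ with
$S\subset kA$ and $|S|\ge|A|/6$. Then $\sigma_S^2\le CD_\varepsilon k^2v$, and
\eqref{sel} with $b=2ka$ bounds the Mean Square Error by
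$CD_\varepsilon^2k^4G(w)\le C_\varepsilon\mu^\varepsilon G(w)$.\qed

\end{document}
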